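\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ReLU}{\mathtt{ReLU}}
\newcommand{\realiz}[1]{\boldsymbol{R}_{#1}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\xset}{\mathcal{X}}

\title[Identifiability of shallow ReLU networks]{A one-dimensional proof of the identifiability criterion for shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A ReLU network with one hidden layer computes the same function after its hidden neurons are permuted or positively rescaled. Stock and Gribonval showed that the values of this function on some bounded set determine the parameters, up to these operations, exactly when the network is irreducible and has no twin neurons. We give a self-contained proof of both implications in little more than a page. It rests on one count: along a line, each neuron produces at most one kink. No hyperplane arrangement, Jacobian, normal form or path embedding is needed. The same count shows that the bounded set can be chosen finite, with at most $2(d+1)(m+1)$ points for $d$ inputs and $m$ hidden neurons.
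\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A neural network is stored and trained through its parameters, but it is observed through the function it computes. It is therefore natural to ask when the function determines the parameters. For networks with one hidden layer of Rectified Linear Units (ReLU), observed on a bounded set of inputs, the answer is the main theorem of Stock and Gribonval \cite[Theorem 3]{SG}. The purpose of this paper is to give a simpler proof of that theorem, with the same hypotheses and conclusion.

The idea is to find a line along which a network with $m$ hidden neurons shows $m$ kinks. A competing network of the same width must spend one neuron on each kink, and has none to spare. When the line is translated, the position of a kink is proportional to the pre-activation of the neuron that causes it. The two networks thus have proportional pre-activations, and only signs remain to be settled.

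We first review earlier uniqueness proofs, then the use of lines in reconstruction algorithms, and finally results on finite samples.

\subsection*{Around Shallow Identifiability}

Sussmann \cite{Sussmann} settled the question for the hyperbolic tangent. For the ReLU, Petzka, Trimmel and Sminchisescu \cite{PTS} described the transformations of a shallow network that preserve its function. Dereich and Kassing \cite{DK} classified minimal representations, Xia and Xu \cite{XX} gave a criterion for minimal width, and Ramakrishnan \cite{Ram} classified symmetries by means of a minimal form. These classifications concern equality on the whole input space. The shortest arguments we know in this line are \cite[Lemma 3.1]{DK} and \cite[Lemma 3.1]{XX}. Like the proof in \cite{SG}, they recover the neurons from the union of hyperplanes on which the function is not differentiable.

\subsection*{Probing Along Lines}

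Restricting a network to a generic line, in order to find one kink per neuron, is a standard step in model extraction: see Jagielski \emph{et al.} \cite{Jag}, Chen, Klivans and Meka \cite{CKM}, and Daniely and Granot \cite{DG}. Recovering a neuron from its kinks on nearby lines appears in the algorithms of Rolnick and Kording \cite{RK} and of Kim and Kim \cite{KK}. We borrow both devices. Our observation is that, at equal width, they prove uniqueness against \emph{every} competitor, however degenerate, with no case analysis.

\subsection*{Finite Samples}

Stock and Gribonval ask whether their bounded set can be made finite, and with how many points. For scalar outputs and neurons with distinct hyperplanes, Xia and Xu \cite{XX} construct $(2m+2)md$ points that determine the function of a given network among minimal networks of the same width. As a by-product of our proof, the factor $md$ can be replaced by $d+1$, for any number of outputs.

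\medskip

Section~\ref{sec:setting} recalls the definitions, states the results and compares the proof with earlier ones. Section~\ref{sec:proof} contains the entire proof of the main theorem. The refinement to finite sets, which that proof does not use, is in Appendix~\ref{app:finite}.

\section{Setting and main results}\label{sec:setting}

We fix an architecture with $d \geq 1$ inputs, $m \geq 1$ hidden neurons and $k \geq 1$ outputs. The definitions below are those of \cite{SG}, written for one hidden layer.

\subsection{Realization of a shallow network}

A parameter $\theta$ consists of an output bias $\vc \in \RR^k$ and, for each neuron $1 \leq i \leq m$, incoming weights $\vw_i \in \RR^d$, a bias $b_i \in \RR$ and outgoing weights $\vv_i \in \RR^k$. With $\ReLU(t) = \max(t,0)$, its \emph{pre-activations} and its \emph{realization} are
\[
z_i(x) := \langle \vw_i, x\rangle + b_i,
\qquad
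\realiz{\theta}(x) := \vc + \sum_{i=1}^m \vv_i\, \ReLU(z_i(x)),
\qquad x \in \RR^d.
\]
Quantities attached to a second parameter $\theta'$ carry a prime.

\subsection{Identifiability up to permutation and scaling}

\begin{definition}[PS-identifiability]
We write $\theta' \sim_{PS} \theta$ if $\vc' = \vc$ and, after renumbering the neurons of $\theta'$, there are $\lambda_i > 0$ with $z'_i = \lambda_i z_i$ and $\vv'_i = \vv_i/\lambda_i$ for all $i$. The parameter $\theta$ is \emph{PS-identifiable from} $\xset \subseteq \RR^d$ if every parameter $\theta'$ on the same architecture with $\realiz{\theta'} = \realiz{\theta}$ on $\xset$ satisfies $\theta' \sim_{PS} \theta$.
\end{definition}

No constraint is placed on $\theta'$. In the language of \cite{SG}, this is identifiability with respect to the full parameter space.

\begin{definition}[Twins, irreducibility]
Two neurons $i \neq j$ are \emph{twins} if one of $z_i, z_j$ is a real multiple of the other. The parameter $\theta$ is \emph{irreducible} if
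\[
\sum_{i \in T} \vv_i \vw_i^\top \neq 0 \qquad \text{for every non-empty } T \subseteq \{1,\dots,m\}.
\]
\end{definition}

\subsection{The identifiability criterion}

\begin{theorem}[{Stock and Gribonval \cite[Theorem 3]{SG}}]\label{th:main}
For every parameter $\theta$, the following two properties are equivalent:
\begin{enumerate}[a)]
\item $\theta$ is PS-identifiable from some bounded set $\xset \subseteq \RR^d$;
\item $\theta$ is irreducible and has no twins.
\end{enumerate}
\end{theorem}

We prove b) $\Rightarrow$ a) in Section~\ref{sec:suff} and a) $\Rightarrow$ b) in Section~\ref{sec:nec}. Appendix~\ref{app:finite} adds the following refinement.

\begin{theorem}\label{th:finite}
If $\theta$ is irreducible and has no twins, then it is PS-identifiable from a set of at most $2(d+1)(m+1)$ points.
\end{theorem}

This is twice the number of points that \cite[Lemma 5]{SG} uses for \emph{local} identifiability. In both theorems the set depends on $\theta$. We do not claim that the bound is optimal.

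\subsection{Discussion}

\subsubsection*{Sufficiency.}
The proof of \cite[Theorem 6]{SG} locates the set where $\realiz{\theta}$ is not differentiable. It discards the constant neurons of $\theta'$ and groups the others by hyperplane. It then matches the two arrangements, using points that avoid the hyperplanes of $\theta'$, and compares Jacobians across each hyperplane. The other treatments also have to deal first with neurons that share a hyperplane, through reduction steps \cite{PTS,XX}, effective kinks \cite{DK} or minimal forms \cite{Ram}. Here these steps are replaced by a count in one variable. The competitor is never reduced, and the lines are chosen without reference to it. The closing argument on signs is the one in \cite{SG}.

\subsubsection*{Necessity.}
In \cite{SG}, twins with a positive ratio and twins with a negative ratio are excluded separately. The first case goes through local identifiability, and hence through the path embedding \cite[Theorems 1 and 2, Lemma 3]{SG}. Those results hold at any depth, but Theorem~\ref{th:main} does not require them. We keep the bias shift and the sign flip of \cite[Appendices C and D]{SG}. One substitution covers both kinds of twins, and one test shows that all the modified parameters are inequivalent to $\theta$.

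\section{Analyzing identifiability along lines}\label{sec:proof}

\subsection{Two facts on a single neuron}

Both implications use the identity
\begin{equation}\label{eq:relu}
\ReLU(\lambda t) = |\lambda|\, \ReLU(t) + \min(\lambda,0)\, t, \qquad \lambda, t \in \RR,
\end{equation}
which follows from positive homogeneity and $\ReLU(-t) = \ReLU(t) - t$.

A \emph{kink} of a continuous piecewise affine map $\RR \to \RR^k$ is a point where its slope changes. Given a direction $u \in \RR^d$ with $\langle \vw_i, u\rangle \neq 0$, define the affine function
\begin{equation}\label{eq:tau}
\tau_i := -\frac{z_i}{\langle \vw_i, u\rangle},
\qquad \text{so that} \qquad
z_i(y+tu) = \langle \vw_i, u\rangle\, \big(t - \tau_i(y)\big).
\end{equation}
The behavior of a neuron along a line can be read from this formula.

\begin{fact}\label{fact:kink}
The map $t \mapsto \vv_i\, \ReLU(z_i(y+tu))$ is constant if $\langle \vw_i, u\rangle = 0$. Otherwise it is affine on each side of $t = \tau_i(y)$, where its slope jumps by $|\langle \vw_i, u\rangle|\, \vv_i$.
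\end{fact}

\subsection{Proof of Theorem~\ref{th:main}: the conditions are sufficient}\label{sec:suff}

Assume that $\theta$ is irreducible and has no twins.

\medskip\noindent\textbf{1) Choosing a line.}
Irreducibility with $T = \{i\}$ gives $\vv_i \neq 0$ and $\vw_i \neq 0$. Finitely many hyperplanes do not cover $\RR^d$, so we can pick $u$ with $\langle \vw_i, u\rangle \neq 0$ for all $i$. As there are no twins, the affine functions $\tau_1, \dots, \tau_m$ are distinct, so we can likewise pick a point $a$ where their values are distinct. Let $\xset$ be any bounded open set containing the $m$ points $a + \tau_i(a)u$.

\medskip\noindent\textbf{2) Counting kinks.}
Suppose that $\realiz{\theta'} = \realiz{\theta}$ on $\xset$. For $y$ near $a$, the numbers $\tau_i(y)$ are still distinct and the points $y + \tau_i(y)u$ still lie in $\xset$. By Fact~\ref{fact:kink}, these $m$ numbers are kinks of $t \mapsto \realiz{\theta}(y+tu)$. Since $\xset$ is open, they are also kinks of $t \mapsto \realiz{\theta'}(y+tu)$. But each of the $m$ neurons of $\theta'$ supplies at most one kink. Hence $\langle \vw'_j, u\rangle \neq 0$ for all $j$, and
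\begin{equation}\label{eq:count}
\big(\tau'_1(y), \dots, \tau'_m(y)\big) \quad \text{is a reordering of} \quad \big(\tau_1(y), \dots, \tau_m(y)\big).
\end{equation}
Renumber the neurons of $\theta'$ so that $\tau'_i(a) = \tau_i(a)$ for all $i$. By continuity, $\tau'_i(y) \neq \tau_j(y)$ for $j \neq i$ and $y$ near $a$. So \eqref{eq:count} forces $\tau'_i = \tau_i$ near $a$, and therefore everywhere, as both functions are affine.

\medskip\noindent\textbf{3) Settling the signs.}
The equality $\tau'_i = \tau_i$ says that $z'_i = \lambda_i z_i$, where $\lambda_i := \langle \vw'_i, u\rangle / \langle \vw_i, u\rangle \neq 0$. Comparing the jumps in slope at $\tau_i(a)$ on the line through $a$ gives $\vv_i = |\lambda_i|\, \vv'_i$. With $T := \{i : \lambda_i < 0\}$, identity \eqref{eq:relu} now yields
\begin{equation}\label{eq:diff}
\realiz{\theta} - \realiz{\theta'} = \vc - \vc' + \sum_{i \in T} \vv_i z_i.
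\end{equation}
This affine map vanishes on $\xset$, hence everywhere. Its linear part $\sum_{i \in T} \vv_i \vw_i^\top$ is thus zero, so $T = \emptyset$ by irreducibility, and then $\vc' = \vc$. We conclude that $\theta' \sim_{PS} \theta$. \qed

\begin{remark}
Assume only that $\theta$ has no twins and that all $\vv_i, \vw_i$ are nonzero. The count above shows that any shallow network with the same realization has at least $m$ hidden neurons. By symmetry, two such parameters with the same realization have the same width. This recovers \cite[Theorem 6a]{SG} and, together with Theorem~\ref{th:main}, also \cite[Theorem 4]{SG}.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}: the conditions are necessary}\label{sec:nec}

Assume that $\theta$ is PS-identifiable from a bounded set $\xset$. Call an affine function \emph{new} if it is not a positive multiple of any $z_i$. A parameter with a new pre-activation is not PS-equivalent to $\theta$, so its realization cannot equal $\realiz{\theta}$ on $\xset$. We contradict this in each of three situations, listing only the entries of $\theta$ that are modified. Note that if $z$ is affine and non-constant, then the functions $z + M$, $M \in \RR$, are pairwise non-proportional, so $z+M$ is new for all large $M$.

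\medskip\noindent\textbf{1) No $\vw_j$ is zero.}
If $\vw_j = 0$, set $\vc' = \vc + \vv_j \ReLU(b_j)$ and $\vv'_j = 0$, and let $z'_j$ be any new function. The realization is unchanged.

\medskip\noindent\textbf{2) There are no twins.}
Suppose that $z_j = \lambda z_i$ with $j \neq i$, and let $\mu := \min(\lambda, 0)$. Since $z_i$ is non-constant and $\xset$ is bounded, we can choose $M$ such that $z_i + M$ is new and is nonnegative on $\xset$. By \eqref{eq:relu},
\[
\ReLU(z_j) = |\lambda|\, \ReLU(z_i) + \mu\, \ReLU(z_i + M) - \mu M \qquad \text{on } \xset.
\]
So the realization is unchanged on $\xset$ if we set
\[
z'_j = z_i + M, \qquad \vv'_j = \mu \vv_j, \qquad \vv'_i = \vv_i + |\lambda| \vv_j, \qquad \vc' = \vc - \mu M \vv_j.
\]

\medskip\noindent\textbf{3) $\theta$ is irreducible.}
Suppose that $\sum_{i \in T} \vv_i \vw_i^\top = 0$ with $T \neq \emptyset$. Then $\sum_{i \in T} \vv_i z_i$ is a constant. Add it to $\vc$, and set $z'_i = -z_i$ for $i \in T$. The realization is unchanged because $\ReLU(z_i) = \ReLU(-z_i) + z_i$. Each $-z_i$ is new, since $z_i \neq 0$ and there are no twins. \qed

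\begin{thebibliography}{99}

\bibitem{SG}
Pierre Stock and R\'emi Gribonval.
\newblock An embedding of ReLU networks and an analysis of their identifiability.
\newblock {\em Constructive Approximation}, 2023. arXiv:2107.09370. Statement numbers refer to the arXiv version.

\bibitem{Sussmann}
H\'ector J. Sussmann.
\newblock Uniqueness of the weights for minimal feedforward nets with a given input-output map.
\newblock {\em Neural Networks}, 1992.

\bibitem{PTS}
Henning Petzka, Martin Trimmel, and Cristian Sminchisescu.
\newblock Notes on the symmetries of 2-layer ReLU-networks.
\newblock In {\em Proceedings of the Northern Lights Deep Learning Workshop}, 2020. doi:10.7557/18.5150.

\bibitem{DK}
Steffen Dereich and Sebastian Kassing.
\newblock On minimal representations of shallow ReLU networks.
\newblock arXiv:2108.05643, 2021.

\bibitem{XX}
Yu Xia and Zhiqiang Xu.
\newblock Finite samples for shallow neural networks.
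\newblock arXiv:2503.12744, 2025.

\bibitem{Ram}
Pranavkrishnan Ramakrishnan.
\newblock A complete symmetry classification of shallow ReLU networks.
\newblock arXiv:2604.14037, 2026.

\bibitem{Jag}
Matthew Jagielski, Nicholas Carlini, David Berthelot, Alex Kurakin, and Nicolas Papernot.
\newblock High accuracy and high fidelity extraction of neural networks.
\newblock arXiv:1909.01838, 2019.

\bibitem{CKM}
Sitan Chen, Adam R. Klivans, and Raghu Meka.
\newblock Efficiently learning any one hidden layer ReLU network from queries.
\newblock arXiv:2111.04727, 2021.

\bibitem{DG}
Amit Daniely and Elad Granot.
\newblock An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network.
\newblock {\em ICLR}, 2023. arXiv:2105.09673.

\bibitem{RK}
David Rolnick and Konrad P. Kording.
\newblock Reverse-engineering deep ReLU networks.
\newblock arXiv:1910.00744, 2019.

\bibitem{KK}
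Sunyeop Kim and Insung Kim.
\newblock Provably learning multi-head attention with queries.
\newblock arXiv:2608.03294, 2026.

\bibitem{FH}
Vincent Froese and Christoph Hertrich.
\newblock Training neural networks is NP-hard in fixed dimension.
\newblock In {\em Advances in Neural Information Processing Systems}, 2023.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

We repeat the argument of Section~\ref{sec:suff} with only $d+1$ parallel lines and $2m+2$ points on each. The factor $2m+2$ already occurs in \cite{XX}, and we claim no novelty for the one-variable lemma that produces it here. Data on three close parallel lines in the plane are also used, for a hardness result, by Froese and Hertrich \cite{FH}.

\begin{lemma}\label{lem:line}
Let $f, g : \RR \to \RR^k$ be continuous and piecewise affine. Assume that $f$ has exactly $m$ kinks $t_1 < \dots < t_m$ and that $g$ has at most $m$ kinks. If $f = g$ at points $r_i, s_i$, $0 \leq i \leq m$, such that
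\[
r_0 < s_0 < t_1 < r_1 < s_1 < \dots < t_m < r_m < s_m,
\]
then $f = g$ on $\RR$.
\end{lemma}

\begin{proof}
Let $A_0, \dots, A_m$ be the successive affine pieces of $f$, so that $A_{i-1}$ and $A_i$ agree only at $t_i$. If $g$ were affine on $[r_{i-1}, r_i]$, its values at $r_{i-1}$ and $s_{i-1}$ would make it equal to $A_{i-1}$ there. This would give $A_{i-1}(r_i) = g(r_i) = A_i(r_i)$, which is false. So $g$ has a kink in each of the $m$ disjoint intervals $(r_{i-1}, r_i)$ and, symmetrically, in each $(s_{i-1}, s_i)$. It therefore has exactly $m$ kinks, and the $i$-th lies in the intersection $(s_{i-1}, r_i)$ of these two intervals. The successive pieces of $g$ thus contain $[r_0,s_0], \dots, [r_m,s_m]$, so they equal $A_0, \dots, A_m$. By continuity, $g$ passes from $A_{i-1}$ to $A_i$ at $t_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Choose $u$ and $a$ as in step 1 of Section~\ref{sec:suff}, and number the neurons so that $\tau_1(a) < \dots < \tau_m(a)$. In the hyperplane $a + u^\perp$, choose affinely independent points $y_1, \dots, y_d$ with mean $a$ (for $d = 1$, take $y_1 = a$). Take them close enough to $a$ that $\tau_1(y) < \dots < \tau_m(y)$ for every $y \in Y := \{a, y_1, \dots, y_d\}$. For each $y \in Y$, the map $t \mapsto \realiz{\theta}(y+tu)$ has exactly $m$ kinks, and we select $2m+2$ points on the line $y + \RR u$ as in Lemma~\ref{lem:line}. Together they form a set $F$ of at most $2(d+1)(m+1)$ points.

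Suppose that $\realiz{\theta'} = \realiz{\theta}$ on $F$. By Fact~\ref{fact:kink} and Lemma~\ref{lem:line}, the two realizations agree on each of these lines. Counting kinks as before, all the $\tau'_j$ are defined and \eqref{eq:count} holds for every $y \in Y$. Renumber the neurons of $\theta'$ so that $\tau'_i(a) = \tau_i(a)$ for all $i$.

We show that $\tau'_i = \tau_i$ by induction on $i$. Assume that $\tau'_j = \tau_j$ for all $j < i$. For $y \in Y$, \eqref{eq:count} then shows that $\tau'_i(y)$ is one of $\tau_i(y), \dots, \tau_m(y)$. The affine function $D := \tau'_i - \tau_i$ is therefore nonnegative at $y_1, \dots, y_d$. Its mean over these points is $D(a) = 0$, so it vanishes at each of them, and hence on $a + u^\perp$. By \eqref{eq:tau} we have $D(x + tu) = D(x)$ for all $x$ and $t$. Thus $D = 0$.

Step 3 of Section~\ref{sec:suff} now applies. Indeed, the realizations agree on the line through $a$, and the affine map \eqref{eq:diff} vanishes on the lines $y + \RR u$, $y \in Y$, whose affine span is $\RR^d$. Hence $\theta' \sim_{PS} \theta$.
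\end{proof}

\begin{remark}
If irreducibility is weakened to $\vv_i \neq 0$ and $\vw_i \neq 0$ for all $i$, the same proof still shows that \eqref{eq:diff} is zero. The set $F$ then determines the function $\realiz{\theta}$ among all networks of width $m$, which covers the setting of \cite{XX}.
\end{remark}

\end{document}
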